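# Hardness Thresholds for Graph-Search Preference Domains: BFS Trees and Maximum Degree Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected graph supports a preference profile under a graph search paradigm if every voter's ordering can be produced by searching the graph with that paradigm. Rong, Li, and Yang proved that minimizing the number of edges or the maximum degree of a support is NP-hard for BFS, LexBFS, DFS, LexDFS, MCS, and MNS. They left open the complexity of recognizing tree supports for BFS and LexBFS.

We show that this recognition problem is NP-complete, already for two voters. We then classify the degree-bounded problem: for each of the six paradigms it is NP-complete for every fixed bound $k\ge 3$, while $k\le 2$ is known to be tractable. For BFS and LexBFS, two voters again suffice. Finally, we prove inapproximability results for $n$ candidates and polynomially many voters, assuming $\mathsf P\ne\mathsf{NP}$. For MCS and MNS, neither objective can be approximated within a factor of $n/80$, which is tight up to the constant. For DFS and LexDFS, the number of edges cannot be approximated within $\gamma\log n$ for some constant $\gamma>0$.

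## 1 Introduction

### 1.1 Background

Many restricted preference domains are defined by a graph on the candidates. A profile is single-peaked on a graph if every prefix of every ordering induces a connected subgraph. Profiles that are single-peaked on a path [1], a tree [5, 10, 14], or a cycle [9] can be recognized in polynomial time. For general graphs, Escoffier, Spanjaard, and Tydrichová [6] proved that minimizing the number of edges or the maximum degree is NP-hard. Huang, Janardhanan, and Reyzin [7] studied the edge objective for orderings of subsets and obtained logarithmic upper and lower bounds on its approximability.

Rong, Li, and Yang [12] refined this model by requiring each ordering to come from a specific graph search. They considered breadth-first and depth-first search (BFS, DFS), their lexicographic versions (LexBFS, LexDFS), maximum cardinality search (MCS), and maximal neighborhood search (MNS). For all six, they proved that the edge-bounded and degree-bounded problems are NP-hard. In their reductions, the number of orderings and the degree bound grow with the instance, and the intended supports contain large cliques. They also gave a polynomial-time algorithm for DFS-tree supports, which left BFS and LexBFS as the only paradigms unresolved on trees.

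### 1.2 Our Contributions

We resolve the open case and strengthen each of the twelve hardness theorems of [12]. In the table, $n$ is the number of candidates, $k$ is the bound on the degree or on the number of edges, and the approximation bounds assume $\mathsf P\neq\mathsf{NP}$.

| Paradigm | Tree support | Maximum degree | Number of edges |
|---|---|---|---|
| BFS, LexBFS | NP-complete for two orderings (Thm. 3.1) | NP-complete for each fixed $k\ge3$ and two orderings (Thm. 4.1) | NP-complete for $k=n-1$ and two orderings (Cor. 3.1) |
| DFS, LexDFS | polynomial [12] | NP-complete for each fixed $k\ge 3$ (Thm. 4.2) | no $\gamma\log n$-approximation for some $\gamma>0$ (Thm. 4.3) |
| MCS, MNS | polynomial [12, 14] | NP-complete for each fixed $k\ge3$; no $n/80$-approximation (Cor. 4.1) | no $n/80$-approximation (Cor. 4.1) |

The thresholds $k=3$, $k=n-1$, and two orderings are best possible. Supports of maximum degree two can be recognized efficiently, no connected graph has fewer than $n-1$ edges, and a single ordering is always supported by a path. The reductions in the last two rows use polynomially many orderings.

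### 1.3 Motivation

The complete graph supports every profile, so a support is informative only when it is sparse. The reductions of [12] leave room for efficient algorithms in the most relevant cases: few voters, small degree, or supports that are only approximately optimal. Our results limit each of these options.

They also show that the choice of paradigm matters. For ordinary single-peakedness with $m$ voters, the number of edges can be approximated within $O(\log n+\log m)$ [7]. For MCS and MNS, returning the complete graph already achieves the best possible ratio up to a constant, unless $\mathsf P=\mathsf{NP}$.

## 2 Preliminaries

Let $[i]=\{1,\dots,i\}$. We write $u<_\sigma v$ if $u$ precedes $v$ in an ordering $\sigma$. Concatenation is written $(\sigma,\sigma')$, and $\sigma\ominus X$ is $\sigma$ with the elements of $X$ deleted. The neighborhood of $v$ in a graph $H$ is $N_H(v)$.

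### 2.1 Graph Search Paradigms

A search of a connected $n$-vertex graph starts at any vertex. It then repeatedly visits an unvisited vertex that has a visited neighbor, chosen as follows, with ties broken arbitrarily.

- **BFS:** its earliest visited neighbor is as early as possible.
- **DFS:** its latest visited neighbor is as late as possible.
- **LexBFS:** its label is lexicographically largest, where the label lists $n-i$ for the positions $i$ of its visited neighbors, earliest first.
- **LexDFS:** its label is lexicographically largest, where the label lists the positions of its visited neighbors, latest first.
- **MCS:** its number of visited neighbors is maximum.
- **MNS:** its set of visited neighbors is inclusion-wise maximal.

An ordering produced by a paradigm $\mathcal S$ is an *$\mathcal S$-ordering*. LexBFS-, LexDFS-, and MCS-orderings are BFS-, DFS-, and MNS-orderings, respectively. Every prefix of such an ordering induces a connected subgraph. In particular, the first two vertices are adjacent.

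For a vertex $v$ that is not first in $\sigma$, its *parent* $\mathrm{par}_\sigma(v)$ is its earliest neighbor. We use the following standard facts (cf. [4]).

**Lemma 2.1.** *Let $\sigma$ order the vertices of $H$ so that every vertex but the first has an earlier neighbor.*

1. *$\sigma$ is a BFS-ordering if and only if $u<_\sigma v$ implies $\mathrm{par}_\sigma(u)\le_\sigma\mathrm{par}_\sigma(v)$ whenever $u$ is not first.*
2. *If $\sigma$ is a BFS-ordering and vertices with the same parent have the same earlier neighbors, then $\sigma$ is a LexBFS-ordering.*
3. *If $\sigma$ is a DFS-ordering, $a<_\sigma b<_\sigma c$, and $a$ is adjacent to $c$, then $b$ has a neighbor $d$ with $a\le_\sigma d<_\sigma b$.*

*Proof.* Statement 1 restates the BFS rule. For Statement 2, consider the moment when $u$ is chosen. An unvisited vertex has either a later parent and a smaller label, or the same parent and the same label. Statement 3 follows by comparing $b$ with $c$ when $b$ is chosen. ∎

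### 2.2 Problem Definitions

Let $\Pi$ be a set of orderings of an $n$-element set $V$. An *$\mathcal S$-support* of $\Pi$ is a connected graph on $V$ of which every member of $\Pi$ is an $\mathcal S$-ordering. Connectivity is explicit in [6] and is used throughout [12]. Without it, the edgeless graph would support every profile. We study the three problems of [12].

- **Edge-Bounded-$\mathcal S$-SP:** Given $V$, $\Pi$, and $k$, is there an $\mathcal S$-support with at most $k$ edges?
- **Deg-Bounded-$\mathcal S$-SP:** Given $V$, $\Pi$, and $k$, is there an $\mathcal S$-support of maximum degree at most $k$?
- **SP-$\mathcal S$-Tree:** Given $V$ and $\Pi$, is there an $\mathcal S$-support that is a tree?

A support can be verified by simulating the search, so all three problems are in NP.

### 2.3 Permutation Patterns

We represent a permutation as a *biorder*, that is, a finite set $Q$ with two linear orders $<_1$ and $<_2$. We write $\overrightarrow{Q}_i$ for $Q$ listed according to $<_i$. A biorder is a *chain* if its two orders coincide.

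A map $f$ between biorders is *monotone* if $u<_i v$ implies $f(u)\le_i f(v)$ for $i=1,2$. An injective monotone map is an *embedding*. Deciding whether a biorder $P$ embeds into a biorder $T$ is Permutation Pattern Matching, which Bose, Buss, and Lubiw [2] proved NP-complete.

An *interval* is a subset that is consecutive in both orders. The parts of a partition into intervals inherit both orders and form the *quotient* biorder. A biorder is *simple* if every interval with at least two points is the whole set. The next lemma is a standard property of simple permutations; see [3] for background.

**Lemma 2.2.** *Let $P$ be simple with $|P|\ge3$.*

1. *Every monotone map from $P$ is constant or an embedding.*
2. *If $f$ embeds $P$ into $Q$, and $Q$ is partitioned into intervals, then $f(P)$ lies in one part or $P$ embeds into the quotient.*
3. *$P$ embeds into no chain, and no point of $P$ is last in both orders.*

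*Proof.* The fibers of a monotone map are intervals, which gives Statement 1. For Statement 2, apply Statement 1 to $f$ followed by the quotient map. If a point were last in both orders, the other points would form an interval. This gives Statement 3, since a chain has such a point. ∎

We need a normal form in which the pattern is simple and the embedding may be taken to be left-aligned. Left-aligned occurrences are also used by Opler [8].

**Lemma 2.3.** *For every fixed integer $c\ge 2$, deciding whether $P$ embeds into $T$ is NP-hard on instances with the following properties:*

- *$P$ is simple and $c<|P|\le|T|$;*
- *if there is an embedding, then some embedding maps the $<_1$-first point of $P$ to the $<_1$-first point of $T$.*

*Proof.* Take any instance with $|P|\le|T|$. Add to each biorder a new point that is first in $<_1$ and last in $<_2$. An old embedding extends by matching the new points. Conversely, an embedding of the enlarged biorders maps old points to old points, because they have a $<_1$-predecessor. Perform this step $c+1$ times, and let $u_0$ be the last point added to $P$.

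Now form $P^*$ from $P$, and likewise $T^*$ from $T$, by adding a point $u^*$ for every point $u$. In $<_1$, place $u^*$ immediately after $u$. In $<_2$, place the starred points after all unstarred points, in the reverse of their $<_1$-order.

An interval of $P^*$ with at least two points contains a starred and an unstarred point, since these alternate in $<_1$. Hence it contains the $<_2$-last unstarred point $u_0$ and the $<_2$-first starred point. These are the first and last points of $<_1$, so $P^*$ is simple.

An embedding $f$ of $P$ into $T$ extends by $u^*\mapsto f(u)^*$. Conversely, suppose that an embedding of $P^*$ into $T^*$ maps an unstarred point to a starred one. By $<_2$, both $u_0$ and $u_0^*$ then have starred images. But the two orders agree on $u_0,u_0^*$ and disagree on every pair of starred points, a contradiction. So the embedding maps $P$ into $T$, and $(P^*,T^*)$ is the required instance. ∎

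## 3 NP-Completeness of Recognizing BFS-Tree Supports

If a tree is searched from two adjacent roots, every other vertex has the same parent in both searches. By Lemma 2.1, the parent map is then monotone in two orders at once. Our reduction forces it to be a pattern embedding.

**Theorem 3.1.** *SP-BFS-Tree and SP-LexBFS-Tree are NP-complete, even when $|\Pi|=2$.*

*Proof.* In a search of a tree, the parent is the only earlier neighbor. The two problems therefore coincide by Lemma 2.1(2).

Let $(P,T)$ be an instance from Lemma 2.3 with $c=2$. Let $u_1$ and $t_1$ be the $<_1$-first points of $P$ and $T$. On the disjoint union $V=\{a,b,x\}\cup T\cup P$, define
$$
\sigma_1=\bigl(a,\ t_1,\ b,\ \overrightarrow T_1\ominus\{t_1\},\ u_1,\ x,\ \overrightarrow P_1\ominus\{u_1\}\bigr),\qquad
\sigma_2=\bigl(b,\ x,\ a,\ \overrightarrow T_2,\ \overrightarrow P_2\bigr).
$$
We show that $P$ embeds into $T$ if and only if $\{\sigma_1,\sigma_2\}$ has a BFS-tree support.

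$(\Rightarrow)$ Let $f$ be an embedding with $f(u_1)=t_1$. Take the tree with edges $\{a,b\}$, $\{b,x\}$, $\{a,t\}$ for $t\in T$, and $\{f(u),u\}$ for $u\in P$.

Along $\sigma_1$, the parents are $a,\dots,a,t_1,b$, followed by the points of $f(P)\setminus\{t_1\}$ in $<_1$-order. Along $\sigma_2$, they are $b,b,a,\dots,a$, followed by the points of $f(P)$ in $<_2$-order. By Lemma 2.1(1), both orderings are BFS-orderings.

$(\Leftarrow)$ Let $H$ be a BFS-tree support. The prefixes $\{a,t_1,b\}$ and $\{b,x,a\}$ are connected, so both contain the unique path from $a$ to $b$. Hence $a$ and $b$ are adjacent. Every $v\notin\{a,b\}$ thus has the same parent $g(v)$ in both orderings, namely its neighbor toward the edge $\{a,b\}$. In particular, $g(t_1)=a$ and $g(x)=b$.

Let $Q$ be the biorder that $\sigma_1$ and $\sigma_2$ induce on $\{a\}\cup T\cup P$. Since $t_1$ precedes $P$ in $\sigma_2$, Lemma 2.1(1) gives $a\le_{\sigma_2}g(u)$ for all $u\in P$. So $g$ maps $P$ into $Q$, and by the same lemma this map is monotone.

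The map is not constant. Indeed, $x$ lies between two points of $P$ in $\sigma_1$, so a constant value would equal $g(x)=b\notin Q$. By Lemma 2.2(1), $g$ embeds $P$ into $Q$.

The sets $\{a\}$, $T$, and $P$ are intervals of $Q$, and the quotient is a chain. By Lemma 2.2, $g(P)$ lies in one of them. It does not lie in $\{a\}$, since $g$ is injective on $P$. It does not lie in $P$, since $g(u_1)<_{\sigma_1}u_1$. Therefore $g$ embeds $P$ into $T$. ∎

A connected graph with at most $n-1$ edges is a tree, which gives the following.

**Corollary 3.1.** *Edge-Bounded-BFS-SP and Edge-Bounded-LexBFS-SP are NP-complete, even when $|\Pi|=2$ and $k=n-1$.*

## 4 Supports with Fixed Maximum Degree or Few Edges

**Outline of the Reductions.** We treat the paradigms in three pairs. In each pair, the forward direction constructs a support for the more restrictive paradigm (LexBFS, LexDFS, or MCS). The backward direction assumes only a support for the less restrictive one (BFS, DFS, or MNS). One reduction therefore covers both.

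For the first two pairs, the degree bound leaves each pattern point a single free edge, and these edges define an embedding. For the third pair, one unwanted edge forces quadratically many others.

### 4.1 Breadth-First Searches

**Theorem 4.1.** *For every fixed $k\ge3$, Deg-Bounded-BFS-SP and Deg-Bounded-LexBFS-SP are NP-complete, even when $|\Pi|=2$.*

*Proof.* Let $(P,T)$ be an instance from Lemma 2.3 with $c=k$, and put $d=k-1$. Choose the least $h\ge2$ such that the integer $\ell=kd^{h-1}/2$ is at least $(k+1)|T|$. Put $t=\ell-|T|$.

Let $R$ be the complete rooted plane tree of height $h$ in which the root has $k$ children and every other internal vertex has $d$ children. Its levels $L_0,\dots,L_h$ are biorders, with $<_1$ running from left to right and $<_2$ from right to left. Note that $|L_h|=2\ell$.

To *pad* a biorder by $j$ is to add a chain of $j$ points, placed after all old points in $<_1$ and before them in $<_2$. To *inflate* it is to replace every point by an interval that is a chain of $d$ *copies*. Define four biorders:

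- $\widehat T$ is $T$ padded by $t$, and $D$ is the inflation of $\widehat T$;
- $Z$ is $P$ padded by $dt$, and $Z'$ is the inflation of $Z$.

The copies of the padding of $\widehat T$ form a chain $C\subseteq D$ of $dt$ points. We have $|D|=d\ell$, and $s:=|D|-|Z|=d|T|-|P|$ satisfies $0\le s<d|T|$. Since $t\ge k|T|$ and $|D|>ks$,
$$
|C|-s>d\qquad\text{and}\qquad |Z|+|Z'|=k(|D|-s)>d|D|. \tag{1}
$$
The instance, which has polynomial size, consists of two orderings $\sigma_1$ and $\sigma_2$. The ordering $\sigma_i$ lists the disjoint *blocks* $L_0,\dots,L_h,D,Z,Z'$ in this order, each according to $<_i$.

$(\Rightarrow)$ An embedding of $P$ into $T$ yields an embedding $f$ of $Z$ into $D$: send each point of $P$ to the first copy of its image, and send the padding onto $C$. Add the following edges to $R$.

- For $i\in\{1,2\}$ and $j\in[\ell]$, join the $j$-th vertex of $L_h$ in $<_i$ to all copies of the $j$-th point of $\widehat T$ in $<_i$.
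- Join each $z\in Z$ to $f(z)$ and to its $d$ copies in $Z'$.

The two values of $i$ use disjoint halves of $L_h$. Hence vertices of $D$ have degree at most three, and all others have degree at most $k$.

In $\sigma_i$, the parent of a vertex of $D$ is its neighbor in the $<_i$-first half of $L_h$. In every block, the parents lie in the preceding block and appear in nondecreasing order. Vertices with the same parent have the same earlier neighbors. By Lemma 2.1, the graph is a LexBFS-support.

$(\Leftarrow)$ Let $H$ be a BFS-support of maximum degree at most $k$. Let the *layer* $\Lambda_j$ be the set of vertices at distance $j$ from the root in $H$. For $j\ge1$, a vertex of $\Lambda_j$ has at most $d$ neighbors in $\Lambda_{j+1}$.

**Claim 1.** *The layers are exactly the blocks.*

*Proof.* No block has a nonempty proper subset that is a prefix in both orders. For $L_j$ this holds because the orders are opposite. In $D$, $Z$, or $Z'$, such a subset contains the $<_1$-first point. By $<_2$, it contains all points arising from the padding. These include the $<_1$-last point, so the subset is the whole block.

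Every ball around the root is a prefix of both BFS-orderings. Hence every layer is a union of consecutive blocks. The degree bound gives $|\Lambda_j|\le|L_j|$ for $j\le h$, so $\Lambda_j=L_j$ by induction.

Thus $D\subseteq\Lambda_{h+1}$. Suppose that also $Z\subseteq\Lambda_{h+1}$. Then $|\Lambda_{h+1}|\ge2|D|-s$, while at most $d|L_h|=2|D|$ edges join $L_h$ to this layer. So at most $s$ of its vertices have more than one neighbor in $L_h$. By (1), more than $d$ vertices of $C$ have exactly one neighbor in $L_h$, and this neighbor is their parent in both orderings. The two orders agree on $C$ and are opposite on $L_h$. By Lemma 2.1(1), all these vertices have the same parent, which violates the degree bound.

Hence $\Lambda_{h+1}=D$. By (1), $\Lambda_{h+2}$ cannot contain both $Z$ and $Z'$. So $\Lambda_{h+2}=Z$ and $\Lambda_{h+3}=Z'$. ∎

Since $|Z'|=d|Z|$, every $z\in Z$ has $d$ neighbors in $Z'$ and therefore exactly one neighbor $g(z)$ in $D$. This neighbor is its parent in both orderings, so $g$ is monotone. As $|P|>k$, the map $g$ is not constant on $P$, and it embeds $P$ into $D$.

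We now apply Lemma 2.2 twice. The copies of one point form an interval of size $d<|P|$, so $P$ embeds into $\widehat T$. The biorder $\widehat T$ consists of two intervals, $T$ and a chain, so $P$ embeds into $T$. ∎

### 4.2 Depth-First Searches

As in [6, 12], the remaining reductions force an edge by placing its endpoints at the start of an ordering.

**Theorem 4.2.** *For every fixed $k\ge3$, Deg-Bounded-DFS-SP and Deg-Bounded-LexDFS-SP are NP-complete.*

*Proof.* Let $(P,T)$ be an instance from Lemma 2.3 with $c=\max\{k,7\}$, and write $P=\{z_1,\dots,z_p\}$. Let $\widehat T$ be $T$ with a new point $t_0$ that is first in both orders. Define an auxiliary graph $G$ as follows.

1. For each $t\in\widehat T$, take a path $t^-,t,t^+$.
2. For $i\in\{1,2\}$ and each point $t$ with $<_i$-successor $u$, add a new *$i$-connector* adjacent to $t^+$ and $u^-$. Let $W$ be the set of vertices defined so far.
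3. Add a path on $S=\{s_1,\dots,s_p\}$, in this order, and join $s_p$ to $t_0^-$.
4. Add each $z_j\in P$ together with $k-1$ adjacent *companions* $z_j^1,\dots,z_j^{k-1}$, and join $z_j^1$ to $s_j$.

For an injection $f:P\to T$, let $G_f$ be $G$ together with the edges $\{z,f(z)\}$. Its maximum degree is $k$.

For $i\in\{1,2\}$, define an ordering $\omega_i$ of $W$. List the triples $(t^-,t,t^+)$ in $<_i$-order, separated by the $i$-connectors. Then insert each remaining connector, called *foreign*, immediately after the later of its two neighbors.

Let $J_z=(z,z^1,\dots,z^{k-1})$. The set $\Pi$ consists of two groups.

- **(i)** For $i\in\{1,2\}$, the ordering $\sigma_i$ is $(s_1,\dots,s_p,\omega_i)$ followed by the sequences $J_z$ in decreasing $<_i$-order of $z$.
- **(ii)** For $j\in[p]$, let $\rho_j=(z_j,z_j^1,s_j,\dots,s_p,\omega_1)$. Take the prefixes $\rho_j$ and $(z_j^r,\rho_j)$ for $2\le r\le k-1$. Complete each by running LexDFS on $G_{f_0}$, where $f_0:P\to T$ is any fixed injection that preserves $<_1$.

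The map $f_0$ exists because $|P|\le|T|$.

**Claim 2.** *For every injection $f:P\to T$, each ordering in $\Pi$ obeys the LexDFS rule on $G_f$ until all of $W$ is visited.*

*Proof.* Up to $t_0^-$, the ordering follows a path. At each of these steps, the unvisited neighbors of the current vertex have no other visited neighbor, so their labels are equal and largest. Within $\omega_i$ there are four cases.

- After $t^-$, the candidates are $t$ and possibly a foreign connector. The only other neighbor of $t$ that can be visited is a vertex $z_j$ preceding all of $W$. If the connector's other neighbor is visited, the connector therefore has the larger label. Visiting it changes no label, and $t$ follows. Otherwise, the label of $t$ is at least that of the connector.
- After $t$, the candidates are $t^+$ and possibly an unvisited $z$ with $f(z)=t$. Both have $t$ as their only visited neighbor.
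- After $t^+$, a foreign connector whose other neighbor is visited has the largest label, and visiting it changes no label. Every other candidate has $t^+$ as its only visited neighbor. So the $i$-connector, if there is one, may follow.
- After an $i$-connector, its only unvisited neighbor follows. ∎

$(\Rightarrow)$ Let $f$ be an embedding. We show that $G_f$ is a LexDFS-support. By Claim 2, only the steps after $W$ need to be checked.

In $\sigma_i$, the only visited neighbor of each $z\in P$ at that point is $f(z)$, while companions have visited neighbors only in $S$. The search therefore picks the $z$ whose image is latest, that is, the $<_i$-last one. It continues with $z^1$ and then with the other companions of $z$. This changes no other label, so repeating the argument produces $\sigma_i$.

In an ordering of group (ii), the only label entries that refer to $W$ are the positions of $f(z)$ in the labels of the unvisited $z\in P$. The vertices of $W$ occupy consecutive positions, and both $f$ and $f_0$ preserve $<_1$. Hence every later comparison of labels has the same outcome in $G_f$ as in $G_{f_0}$.

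$(\Leftarrow)$ Let $H$ be a DFS-support of maximum degree at most $k$. By group (ii), each $z\in P$ is adjacent to its $k-1$ companions, all of which follow it in $\sigma_1$ and $\sigma_2$. So $z$ has exactly one further neighbor $g(z)$, and this is its only earlier neighbor in both orderings. For $z,z'\in P$, Lemma 2.1(3) gives
$$
g(z')<_{\sigma_i}z<_{\sigma_i}z'\quad\Longrightarrow\quad g(z')\le_{\sigma_i}g(z). \tag{2}
$$

**Claim 3.** *$g(P)\subseteq S\cup W$.*

*Proof.* Call $z\in P$ a *head* if $g(z)\in S\cup W$. If $z'$ is not a head, then $g(z')$ lies in $J_u$ for some $u\in P$ that precedes $z'$ in both orderings. By (2), no head lies strictly between $u$ and $z'$ in either ordering.

Repeating the step from $z'$ to $u$ eventually reaches a head. This head is the last head before $z'$ in $\sigma_1$ and also in $\sigma_2$. Grouping the points by the head they reach therefore partitions $P$ into intervals. In each interval, the head is last in both $<_1$ and $<_2$. By Lemma 2.2(3), there is more than one interval. Since $P$ is simple, all intervals are singletons, so every point is a head. ∎

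Regard $S\cup W$ as a biorder under $\sigma_1$ and $\sigma_2$. Since $\sigma_i$ lists $P$ in decreasing $<_i$-order, Claim 3 and (2) show that $g$ is monotone. It is not constant because $|P|>k$, so it is an embedding. Both $S$ and $W$ are intervals and $S$ is a chain, so Lemma 2.2 gives $g(P)\subseteq W$.

Assign the $i$-connector between $t$ and $u$ to whichever of these points is later in the other order $<_{3-i}$. Let $W_t$ consist of $t^-,t,t^+$ and the connectors assigned to $t$, so that $|W_t|\le7$. In $\omega_i$, a foreign connector assigned to $t$ directly follows $t^-$ or $t^+$. Each $i$-connector lies on the boundary between the two points it joins. Thus the sets $W_t$ partition $W$ into intervals, with quotient $\widehat T$.

As $|P|>7$, Lemma 2.2(2) shows that $P$ embeds into $\widehat T$. Applying it to the intervals $\{t_0\}$ and $T$ shows that $P$ embeds into $T$. ∎

For the number of edges, we combine the pendant vertices of the DFS reduction in [12] with the replication argument of [7].

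**Theorem 4.3.** *There is a constant $\gamma>0$ such that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always finds a DFS-support whose number of edges is within a factor $\gamma\log n$ of the minimum. The same holds for LexDFS.*

*Proof.* Let $(U,\mathcal F)$ be a Hitting Set instance, where $\mathcal F$ is a nonempty family of nonempty subsets of $U$, and put $s=|U|+|\mathcal F|$. For some $\gamma_0>0$, approximating the minimum hitting set within $\gamma_0\log s$ is NP-hard [11].

The vertex set consists of $U$, the sets $O=\{o_F:F\in\mathcal F\}$ and $Y=\{y_F:F\in\mathcal F\}$, and a set $Z$ of $s^2$ vertices. Thus $n\le s^3$. For all $F\in\mathcal F$ and $z\in Z$, include orderings that begin with
$$
(y_F,\ o_F,\ O\setminus\{o_F\},\ U,\ Z)\qquad\text{and}\qquad(O\setminus\{o_F\},\ U\setminus F,\ o_F,\ F,\ z,\ Z\setminus\{z\}),
$$
where each set is listed arbitrarily. Each ordering ends with the remaining vertices of $Y$, in the reverse order of their partners in $O$.

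$(\Rightarrow)$ Given a hitting set $X$, make $U\cup O$ a clique, join each $y_F$ to $o_F$, and join all of $Z$ to all of $X$. LexDFS may visit the clique in the prescribed order. The vertices of $Z$ then have equal labels, and their latest neighbor follows all of $O$. They are visited next, followed by the rest of $Y$. This LexDFS-support has at most $s^2+s^2|X|\le2s^2|X|$ edges.

$(\Leftarrow)$ Every DFS-support $H$ contains the edges $\{o_F,y_F\}$. Apply Lemma 2.1(3) to $o_F,z,y_F$ in the second ordering. It shows that every $z\in Z$ has a neighbor in $F\cup\{o_F\}$ for every $F$. Some $z$ has at most $|E(H)|/s^2$ neighbors in $U\cup O$. Replacing each $o_F$ among them by an element of $F$ gives a hitting set of at most that size.

An $\alpha$-approximation for either paradigm thus yields a $2\alpha$-approximation for Hitting Set, and $\gamma=\gamma_0/6$ suffices. ∎

### 4.3 Maximum Cardinality and Maximal Neighborhood Search

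**Theorem 4.4.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish between the following cases:*

- *$\Pi$ has an MCS-support of maximum degree three with at most $n+n^\varepsilon$ edges;*
- *every MNS-support of $\Pi$ has more than $n^2/40$ edges.*

*Proof.* We reduce from satisfiability. Let $\varphi$ have variables $x_1,\dots,x_p$ and nonempty clauses $c_1,\dots,c_q$, none of which repeats a variable.

We may assume that each literal occurs in at most two clauses and that any two clauses share at most one variable. This follows from the usual splitting of variables [13]. Replace each variable by at least three copies, use a different copy for each occurrence, and link the copies by a cycle of implications. Two clauses *conflict* if some variable occurs in them with opposite signs.

Choose a polynomially bounded integer $N\ge\max\{100(p+q),(2q)^{1/\varepsilon}\}$. Define a graph $G$ on $n=2N+p+q$ vertices as follows.

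1. Take a cycle on $A=\{a_i:i\in\mathbb Z_N\}$ and attach a vertex $b_i$ to each $a_i$. These $2N$ vertices are *outer*.
2. Join each variable $x_i$ to $b_i$.
3. Join each clause $c_j$ to $e_j:=b_{p+j}$ and to $e'_j:=b_{p+q+j}$.

Variables and clauses are *inner* vertices, and their neighbors in $G$ are their *ports*. An *arc* is a nonempty set of at most $N-2$ consecutive vertices of the cycle.

A *test* is a pair $(X,y)$ from one of the following groups, where $i\in[p]$ and $j\in[q]$.

- **(i)** $X$ is an arc, and $y\notin X$ has a neighbor in $X$ in $G$.
- **(ii)** $X=\{e_j\}$ and $y=c_j$.
- **(iii)** $X=X'\cup\{e_j\}$ for an arc $X'$ containing $a_{p+j}$, and $y\in A\setminus X'$ is next to $X'$ on the cycle.
- **(iv)** $X=\{a_i,\dots,a_{p+j},e_j,c_j\}$ and $y=a_{i-1}$.
- **(v)** $X=\{a_1,\dots,a_p\}\cup\{b_r,x_r: x_r\text{ occurs in }c_j\}$ and $y=c_j$.

For conflicting clauses $c_j,c_l$ with $j<l$, there are two further tests.

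- **(vi)** $X=\{a_{p+1},\dots,a_{p+q+j},e_j,e_l,c_l\}$ and $y=a_{p+q+j+1}$.
- **(vii)** $X=\{a_{p+1},\dots,a_{p+q},e_j,c_j,e_l,c_l\}$ and $y=e'_j$.

In every test, $X$ induces a tree in $G$. For each test, $\Pi$ contains one ordering. It lists $X$ so that all prefixes are connected in $G$, and then lists $y$. It continues by repeatedly applying the first applicable rule below, with adjacency taken in $G$. An unvisited inner vertex is *pending* if it has a visited port.

- **(R1)** If an unvisited outer vertex has at least two visited neighbors, visit one with the most.
- **(R2)** Visit a pending vertex.
- **(R3)** Visit an unvisited outer vertex with a visited neighbor, choosing a port of a clause only if there is no alternative.

Since $G$ is connected, some rule applies until all vertices are visited. The construction takes polynomial time.

$(\Rightarrow)$ Fix a satisfying assignment. Obtain $H$ from $G$ by joining each clause to one variable that satisfies it. Then $H$ has maximum degree three and $n+2q\le n+n^\varepsilon$ edges. No variable is adjacent to two conflicting clauses, because their only common variable occurs with opposite signs.

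**Claim 4.** *Every ordering in $\Pi$ is an MCS-ordering of $H$.*

*Proof.* The *count* of an unvisited vertex is its number of visited neighbors in $H$. In each of the seven groups, $X$ induces the same tree in $H$ as in $G$, every vertex outside $X$ has at most one neighbor in $X$, and $y$ has exactly one. Group (vi) uses $j<l$ here, and group (vii) uses the conflict. So the ordering obeys the MCS rule up to and including $y$.

Outer vertices have the same neighbors in $G$ and $H$. A port of an unvisited inner vertex has count at most one. Hence a vertex chosen by (R1) has no unvisited inner neighbor.

We next show that an unvisited inner vertex that is not pending has count at most one. For a clause this holds because it is adjacent to only one variable. For a variable, note that (R3) chooses a clause port only after $A$, all variable ports, and hence all variables have been visited. While some variable is unvisited, every visited clause therefore lies in $X\cup\{y\}$ or has a port there. There is at most one such clause, or there are two and they conflict. A variable is adjacent to at most one of them.

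It follows that (R1) and (R3) obey the MCS rule whenever nothing is pending. Once $y$ is visited, a vertex can be pending for two reasons.

- In groups (iii) and (vi), $c_j$ is the only pending vertex after $y$, and its count is one. Steps of (R1) neither change this count nor create another pending vertex, so they are valid. When (R1) no longer applies, all counts are at most one, and visiting $c_j$ is valid.
- A port of an unvisited inner vertex $u$ has just been visited, either as $y$ in group (i) or by (R3). Before this step, nothing was pending and all counts were at most one. The step increases only the count of $u$. So (R2) chooses $u$ next, and its count is maximum. ∎

$(\Leftarrow)$ Let $H$ be an MNS-support with at most $n^2/40$ edges. We show that $\varphi$ is satisfiable. Write $\lambda_X(v)=N_H(v)\cap X$. Every test $(X,y)$ satisfies
$$
\lambda_X(y)\ne\emptyset,\qquad\text{and no }w\notin X\text{ has }\lambda_X(y)\subsetneq\lambda_X(w). \tag{3}
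$$
The tests with $|X|=1$ show that $H$ contains the cycle, the edges $\{a_i,b_i\}$, and the edges $\{e_j,c_j\}$.

**Claim 5.** *The cycle has no chord in $H$.*

*Proof.* Fix $i\in\mathbb Z_N$, and let $X_r=\{a_i,\dots,a_{i+r-1}\}$ for $0\le r\le N-2$. For $r\ge 1$, both $(X_r,a_{i-1})$ and $(X_r,b_i)$ are tests. Suppose that $a_{i-1}$ and $b_i$ have the same neighbors in $X_{r-1}$. Their neighborhoods in $X_r$ are then comparable under inclusion, and so are equal by (3). By induction, they have the same neighbors in $X_{N-2}$.

The same argument in the other direction compares $a_{i+1}$ with $b_i$. Thus a vertex at distance at least three from $a_i$ along the cycle is adjacent to both of $a_{i-1},a_{i+1}$ or to neither.

Consequently, if $\{a_0,a_l\}$ is a chord, then $a_0$ is adjacent to every $a_{l'}$ with $2\le l'\le N-2$ and $l'\equiv l\pmod 2$. By symmetry, every vertex on a chord lies on at least $(N-4)/2$ chords. A single chord would therefore force at least $(N-4)^2/8$ edges. Since $N\ge200$ and $n\le2.01N$, this exceeds $n^2/40$. ∎

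**Claim 6.** *The only neighbor of $b_i$ in $A$ is $a_i$, and no clause has a neighbor in $A$.*

*Proof.* Suppose that $b_i$ is adjacent to $a_r\ne a_i$. Let $X$ be a shortest arc with ends $a_i$ and $a_r$, and let $y\notin X$ be next to $a_r$ on the cycle. By Claim 5, $\lambda_X(y)=\{a_r\}\subsetneq\lambda_X(b_i)$. This contradicts (3) for a test of group (i).

Suppose that $c_j$ is adjacent to $a_r$. Let $X'$ be a shortest arc with ends $a_{p+j}$ and $a_r$, which may coincide. Let $y\notin X'$ be next to $a_r$ on the cycle, and put $X=X'\cup\{e_j\}$. Then $\lambda_X(y)=\{a_r\}$, while $\lambda_X(c_j)\supseteq\{a_r,e_j\}$. This contradicts (3) for a test of group (iii). ∎

**Claim 7.** *Every clause is adjacent to a variable that occurs in it, and no variable is adjacent to two conflicting clauses.*

*Proof.* In a test of group (iv), Claims 5 and 6 give $\lambda_X(y)=\{a_i\}\subseteq\lambda_X(b_i)$. By (3), equality holds, so $c_j$ is not adjacent to $b_i$ for any $i\in[p]$. In group (v), the neighbor of $c_j$ in $X$ must therefore be a variable that occurs in $c_j$.

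Let $c_j$ and $c_l$ conflict, with $j<l$. In group (vi), we have $\lambda_X(y)=\{a_{p+q+j}\}\subseteq\lambda_X(e'_j)$. By (3), $e'_j$ is adjacent to none of $e_j,e_l,c_l$. Together with Claim 6, this gives $\lambda_X(e'_j)\subseteq\{c_j\}$ in group (vii). A variable adjacent to both $c_j$ and $c_l$ would now violate (3). ∎

For each clause, choose an adjacent variable that occurs in it, and take the corresponding literal. By Claim 7, no two chosen literals are complementary. Hence $\varphi$ is satisfiable. ∎

**Corollary 4.1.** *Let $\mathcal S\in\{\mathrm{MCS},\mathrm{MNS}\}$. Deg-Bounded-$\mathcal S$-SP is NP-complete for every fixed $k\ge3$. Unless $\mathsf P=\mathsf{NP}$, neither the minimum number of edges nor the minimum maximum degree of an $\mathcal S$-support can be approximated within $n/80$ in polynomial time.*

*Proof.* In the first case of Theorem 4.4, some $\mathcal S$-support has maximum degree three and at most $3n/2$ edges. In the second, every $\mathcal S$-support has more than $n^2/40$ edges, and hence maximum degree greater than $n/20$. This gives the approximation bounds. For fixed $k$, choose $N\ge10k$ in the reduction, so that $n/20>k$. ∎

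For $n\ge3$, the complete graph is an $n/2$-approximation for both objectives. The bound is therefore tight up to the constant.

### 4.4 The Degree Dichotomy

**Theorem 4.5.** *Let $\mathcal S$ be any of the six paradigms and let $k$ be fixed. Then Deg-Bounded-$\mathcal S$-SP is polynomial-time solvable if $k\le2$, and NP-complete if $k\ge3$.*

*Proof.* Hardness follows from Theorems 4.1 and 4.2 and Corollary 4.1.

For $k\le2$, a support is a path or a cycle. These cases are treated in [12], and we recall why they are easy. For MCS and MNS, the question is single-peakedness on a line or a circle [1, 9]. For the other four paradigms, a single ordering determines the cycle. It also determines the path once the lengths of the two arms at its first vertex are fixed. Only $O(n)$ graphs need to be tested. ∎

## 5 Concluding Remarks

Together with [12], our results classify tree supports and supports of fixed maximum degree for all six paradigms. Unless $\mathsf P=\mathsf{NP}$, the two breadth-first searches are the only ones for which tree supports are hard to recognize. The degree-bounded problem becomes hard at degree three for every paradigm.

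We obtained hardness for a constant number of voters only for BFS and LexBFS. The two-voter statement of Theorem 4.1 does not carry over to DFS with $k\ge4$. Joining consecutive vertices in each of two orderings always gives a DFS-support of maximum degree at most four.

**Open Question 1.** For DFS, LexDFS, MCS, and MNS, are the edge-bounded and degree-bounded problems NP-hard for some constant number of orderings?

Escoffier, Spanjaard, and Tydrichová [6] asked about graphs with few more edges than a tree. Corollary 3.1 shows that for BFS and LexBFS the problem is hard with no extra edges at all. We do not know the answer for the other paradigms.

**Open Question 2.** For DFS, LexDFS, MCS, and MNS, can supports with at most $n+c$ edges be recognized in polynomial time for every fixed $c$?
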